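# Sharing a Friedberg Numbering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Stephan showed that each explanatorily learnable class of languages is learnable in a suitable Friedberg numbering, but that two classes may need different ones. We ask what can be said about $n$ classes if every $h$ of them can be learnt in a common Friedberg numbering. For no $h<n$ does it follow that all of them can. However, if every three share a Friedberg numbering, then all $n$ can be learnt in one numbering with at most two grammars per language, however large $n$ is. If only pairs are known to share one, then $\lceil n/2\rceil$ grammars per language are sufficient and may be necessary. We also determine, for families of any cardinality, which collections of subfamilies can be the ones sharing a Friedberg numbering. In particular, every finite simplicial complex occurs. For finitely many recursively enumerable classes, and for confident learning, pairs already decide the matter.

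## 1 Introduction

In Gold's model of language learning [11], a machine reads a listing of an unknown recursively enumerable (r.e.) set and keeps proposing grammars for it. It succeeds if its proposals settle on one correct grammar. The grammars are indices in a numbering, the hypothesis space. In an acceptable numbering every language has infinitely many grammars. At the other extreme are the numberings of Friedberg [8], in which every language has exactly one.

Freivalds, Kinber and Wiehagen [7] studied the inference of functions in one-one numberings, and Jain and Stephan [13] did so for languages. The latter proved that every learnable class can be learnt in a Friedberg numbering chosen for that class. They also exhibited two learnable classes for which no Friedberg numbering serves both. Later work has dealt with numberings that serve all learnable classes [14], with iterative learning in one-one hypothesis spaces [16], and with comparing and standardising grammars [10].

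A hypothesis space is usually meant for more than one task. Call a family of classes *compatible* if there is one Friedberg numbering in which each of them is learnable, every class having its own learner. More generally, the *redundancy* of the family is the least $r$ such that some numbering of all r.e. sets, with at most $r$ grammars per set, serves every member. For finite families, this also measures how closely learners in an acceptable numbering can be made to agree on their final grammars (Proposition 8). Our question, which does not seem to have been considered, is the following.

*If all small subfamilies of a family are compatible, how much redundancy can the whole family need?*

The closest earlier work concerns unions. Apsītis, Freivalds, Kriķis, Simanovskis and Smotrovs [1] showed that if the pairwise unions of three classes of functions are learnable, then so is the union of all three. Such closedness theorems were later found for other criteria and for languages [2, 3]. Compatibility is weaker than having a learnable union. For example, the class of finite sets and the class $\{\mathbb N\}$ are compatible, although their union is not learnable [11].

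It turns out that compatibility obeys no closedness theorem, but misses one by only a single grammar per language. For every $n\geq 2$ there are $n$ incompatible classes of which any $n-1$ are compatible. On the other hand, a finite family with compatible triples has redundancy at most 2 (Theorem 9). Pairs do not suffice for any constant bound. The table gives the exact values for all $h<n$ (Theorem 13). The example in [13] is the case $n=2$, $h=1$.

**Largest redundancy of $n$ classes of which every $h$ are compatible.**

| $h=1$ | $h=2$ | $3\le h<n$ |
|:---:|:---:|:---:|
| $n$ | $\lceil n/2\rceil$ | $2$ |

We then describe all patterns of compatibility. There are only countably many Friedberg numberings, so the compatible subfamilies of a family are the subsets of countably many sets. We show that this is the only restriction, even for uncountable families (Theorem 15 and Corollary 16). All classes in these examples and in the lower bounds are finitely learnable in an acceptable numbering. Finally, pairwise compatibility does suffice for finitely many r.e. classes, and likewise for confident learning (Propositions 18 and 19).

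## 2 Notation and Preliminaries

We follow [17] for recursion theory and [12] for learning. We write $[n]=\{1,\dots,n\}$ and use $\langle\cdot,\dots,\cdot\rangle$ for recursive bijective codings of tuples. $K$ is the halting problem and $K'$ is its jump. A *language* is an r.e. subset of $\mathbb N$. An *initial segment* is a set $\{x:x<k\}$ with $k\in\mathbb N$.

**Definition 1.** A *numbering* $\psi$ is a uniformly r.e. sequence $W^\psi_0,W^\psi_1,\dots$, and $i$ is a *$\psi$-grammar* for $W_i^\psi$. The numbering is *$r$-bounded* if every language has at least one and at most $r$ grammars in it. A *Friedberg numbering* is a 1-bounded numbering.

We fix an acceptable numbering $\varphi$ and write $W_e$ for $W_e^\varphi$. The finite part of $W_i^\psi$ enumerated in $s$ steps is $W^\psi_{i,s}$.

A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. A *learner* is a total recursive map from finite sequences to $\mathbb N$. Totality is no restriction for the criteria below. We use a standard effective list of total learners such that, for every learner $M$, some member of the list converges to the same value as $M$ on every text on which $M$ converges.

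**Definition 2.** [11, 12] A learner *learns $L$ in $\psi$* if on every text for $L$ it converges to a $\psi$-grammar for $L$. We write $\mathcal L\in\mathbf{TxtEx}_\psi$ if one learner learns all members of $\mathcal L$ in $\psi$. A class is *learnable* if it is in $\mathbf{TxtEx}_\varphi$. A *finite learner* may output "?" for a while and must then output one correct $\varphi$-grammar forever. A learner is *confident* if it converges on every text.

Let $\sigma$ be a finite sequence with content contained in $L$. It is *stabilizing* for $M$ on $L$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau$ with content contained in $L$. Put $M[L]=M(\sigma)$ for the first such $\sigma$ in a fixed effective ordering. If there is none, $M[L]$ is undefined. This value depends only on the set $L$, and not on a grammar for it. Whether $\sigma$ is stabilizing on $W_e$ is decidable in $K$, so the map $e\mapsto M[W_e]$ is partial $K$-recursive.

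**Lemma 3.** [4, 9] *If $M$ learns $L$ in $\psi$, then $M[L]$ is defined and is a $\psi$-grammar for $L$.*

The next observation is standard.

**Lemma 4.** *Let $\mathcal L$ be learnable. If there is a partial $K$-recursive $t$ with $W^\eta_{t(e)}=W_e$ whenever $W_e\in\mathcal L$, then $\mathcal L\in\mathbf{TxtEx}_\eta$.*

**Proof.** Let $M$ learn $\mathcal L$ in $\varphi$. Take a total recursive approximation $t_s$ which converges to $t$ on the domain of $t$, and output $t_{|\sigma|}(M(\sigma))$ on input $\sigma$. $\square$

**Definition 5.** A family $(\mathcal L_a)_{a\in J}$ *shares* $\psi$ if $\mathcal L_a\in\mathbf{TxtEx}_\psi$ for all $a\in J$. Its *redundancy* is the least $r$ such that it shares an $r$-bounded numbering, or $\infty$ if there is no such $r$. It is *compatible* if its redundancy is 1.

We use the following results of Jain and Stephan.

**Theorem 6.** [13, Theorems 10 and 16, Proposition 18]

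(a) *Every learnable class is learnable in some Friedberg numbering.*

(b) *Every class which is confidently learnable in $\varphi$ is confidently learnable in some Friedberg numbering.*

(c) *If two classes are confidently learnable in the same Friedberg numbering, then so is their union.*

They also show [13, Theorem 9] that every Ke-numbering, that is, every numbering of all languages with a $K$-recursive equivalence problem, has a $K$-recursive translation into a Friedberg numbering. Compatibility is therefore the same as sharing a Ke-numbering.

Two elementary facts about the arithmetical hierarchy will be needed.

*Unique witnesses.* For $k\in\{1,2\}$, every $\Sigma_{k+1}$ set has the form $\{e:(\exists w)R(e,w)\}$, where $R$ is $\Pi_k$ and each $e$ has at most one witness $w$. To see this, start with a definition $(\exists y)(\forall z)Q(e,y,z)$, where $Q$ is $\Sigma_{k-1}$. Let $w$ code the least suitable $y$ together with the least counterexample $z$ for each smaller $y$.

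*Restriction.* If the sets $H_i$ are uniformly r.e. and $R$ is $\Pi_2$, there are uniformly r.e. sets $H_i|R(i)$ which equal $H_i$ when $R(i)$ holds and are finite otherwise. One enumerates $x\in H_i$ only after verifying the first $x$ instances of the universal quantifier in $R(i)$.

## 3 Bounded Numberings and Agreement Between Learners

The following lemma completes a partial list of hypotheses to a bounded numbering. Its second step is the method of Friedberg and Kummer [8, 15], as used in [13, Theorem 9], adapted to $r$ grammars.

**Lemma 7.** *Let $r\geq1$, let $H_0,H_1,\dots$ be uniformly r.e., let $P$ be a $\Pi_2$ set, and put $\mathcal H=\{H_i:i\in P\}$. Assume that*

(i) *every infinite set equals $H_i$ for at most $r$ indices $i\in P$;*

(ii) *$\{e:W_e\text{ is infinite and }W_e\in\mathcal H\}$ is $K'$-recursive.*

*Then there are an $r$-bounded numbering $\eta$ and a $K$-recursive function $f$ such that $W^\eta_{f(i)}=H_i$ for all $i\in P$.*

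**Proof.** By (ii), the set of minimal $\varphi$-grammars of infinite languages outside $\mathcal H$ is $K'$-recursive, and hence $\Sigma_3$. Represent it by a $\Pi_2$ predicate $R$ with unique witnesses. Let $\psi$ interleave the sets $H_i|(i\in P)$, the sets $W_e|R(e,w)$, and a list of all finite sets. Every language has a $\psi$-grammar, and every infinite language has at most $r$.

Let $S$ consist of those $i$ for which

- there is an $x$ with $x\notin W_i^\psi$ and $x+1\in W_i^\psi$, and
- fewer than $r$ indices $j<i$ satisfy $W_j^\psi=W_i^\psi$.

The set $S$ is $\Sigma_2$, so it is represented by a $\Pi_1$ predicate $R'$ with unique witnesses. The initial segments and $\mathbb N$ have no grammar in $S$. Every other language has between 1 and $r$ grammars in $S$.

Put $W_0^\eta=\mathbb N$. At stage $s=\langle i,w\rangle$, let $W^\eta_{2s+1}$ start copying $W_i^\psi$, and let $W^\eta_{2s+2}$ be the shortest initial segment not used so far. If $R'(i,w)$ is ever found to be false, stop the copying and extend $W^\eta_{2s+1}$ to an initial segment not used so far. Each initial segment is used exactly once, and the copies which never stop correspond bijectively to $S$. So $\eta$ is $r$-bounded.

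It remains to translate $\psi$ into $\eta$ using $K$. The finitely many $\psi$-grammars for $\mathbb N$ are sent to 0. For any other $i$, search simultaneously for a $w$ with $R'(i,w)$ and for a finite set $D$ and an index $k$ with $W_i^\psi=D=W_k^\eta$. Output $2\langle i,w\rangle+1$ or $k$ accordingly. If $W_i^\psi$ is infinite, then $i\in S$ and the first search succeeds. Otherwise the second does. $\square$

As a first application, redundancy can be described without special numberings.

**Proposition 8.** *Classes $\mathcal L_1,\dots,\mathcal L_n$ have redundancy at most $r$ iff they have learners $M_1,\dots,M_n$ in $\varphi$ such that, for every language $L$, at most $r$ distinct grammars for $L$ occur among the values $M_a[L]$.*

**Proof.** Given learners in an $r$-bounded numbering, compose them with one injective recursive translation into $\varphi$. This does not change their stabilizing sequences, so the condition holds.

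Conversely, suppose that the $M_a$ satisfy the condition. The set $\{j:(\exists a)\,M_a[W_j]=j\}$ is $\Sigma_2$ and contains at most $r$ grammars for each language. Represent it by a $\Pi_1$ predicate $R$ with unique witnesses. Put $H_{\langle j,w\rangle}=W_j$ and $P=\{\langle j,w\rangle:R(j,w)\}$. Then $W_e\in\mathcal H$ iff some $M_a[W_e]$ is defined and is a grammar for $W_e$. This is decidable in $K'$, so Lemma 7 gives $\eta$ and $f$. For $W_e\in\mathcal L_a$, the oracle $K$ finds $j=M_a[W_e]$, its witness $w$, and $f(\langle j,w\rangle)$. Now apply Lemma 4. $\square$

## 4 Families with Compatible Triples

**Theorem 9.** *Let $n\geq3$. If every three of the classes $\mathcal L_1,\dots,\mathcal L_n$ are compatible, then all of them share a 2-bounded numbering.*

A language in $\mathcal L_a$ has a learnable grammar in the numbering of every triple containing $a$. We regard this tuple of grammars as a name for the language. The aim is to merge names into groups, so that each group yields one hypothesis and each language needs only two groups. The difficulty is that incorrect names cannot be removed in advance, and they may form arbitrarily long chains between unrelated languages. We cut these chains into layers, in a way reminiscent of the layering of chordal graphs [5]. Within a layer we use a variant of the voting arguments of team learning [3, 12].

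**Proof.** In this proof $A$ ranges over the three-element subsets of $[n]$. Fix a Friedberg numbering $W^A_0,W^A_1,\dots$ for each $A$. For $a\in A$, fix a learner $M_{A,a}$ which learns $\mathcal L_a$ in it.

*Names and nodes.* A *tuple of type $a$* is an object $u=(a,(u_A)_{A\ni a})$ with entries $u_A\in\mathbb N$. Its *components* are the sets $W^A_{u_A}$. The *$a$-name* of a language $L$ is the tuple
$$\bigl(a,(M_{A,a}[L])_{A\ni a}\bigr),$$
provided that all entries are defined.

A tuple of type $a$ is a *node* if it is the $a$-name of each of its components. A node $u$ is *valid* if all its components are the same language, which is then denoted by $L(u)$. The set of nodes and the set of invalid nodes are both r.e. in $K$.

Let $u,v$ be tuples of types $a,b$, where possibly $a=b$. They *agree* if $u_A=v_A$ for every $A\supseteq\{a,b\}$. They *touch* if this holds for at least one such $A$. They *clash* if they touch but do not agree. These relations are decidable and have the following properties.

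- **(N1)** If $L\in\mathcal L_a$, then the $a$-name of $L$ is a valid node with language $L$. This is Lemma 3.
- **(N2)** Valid nodes with the same language agree, since the numberings are one-one. Valid nodes with different languages do not touch. So valid nodes never clash.
- **(N3)** Touching nodes of the same type $a$ are equal, since both are the $a$-name of a common component.
- **(N4)** If $z$ agrees with both $u$ and $v$, then $u$ and $v$ touch. Indeed, some $A$ contains the types of all three, and $u_A=z_A=v_A$.

Property (N4) is the reason for using triples. It implies that agreement is an equivalence relation on every set of nodes in which no two clash.

*Forming groups.* We describe a construction with oracle $K$. It keeps a finite set of *active* nodes, no two of which clash. Their classes under agreement are called *clusters*. Each activated node is put into one *group* and remains a member of it even after deactivation. A group created in step $g$ is called $G_g$. If no group is created in that step, then $G_g$ is empty.

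Enumerate the nodes without repetition, at most one per step. Step $s$ is as follows.

1. Deactivate every active node which appears within $s$ steps in the enumeration of the invalid nodes. If no new node is enumerated at step $s$, end the step. Otherwise call the new node $v$.
2. While $v$ clashes with an active node $z$, search until one of the two is found to be invalid. If it is $z$, deactivate $z$. If it is $v$, discard $v$ and end the step.
3. The active nodes agreeing with $v$ now form a set $\Gamma$ which is a cluster or is empty. If $\Gamma$ meets two groups, put $v$ into the younger one. Otherwise create the group $G_s=\{v\}$. Activate $v$.

The searches terminate by (N2). Every valid node is activated and stays active. No invalid node stays active forever.

**Claim.** The following hold throughout the construction.

(a) The active members of a group lie in one cluster.

(b) A cluster meets at most two groups. If it meets two, then every active member of the older group agrees with every member, active or not, of the younger group.

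(c) Any two members of a group touch.

Deactivation preserves all three statements, so consider instruction 3. Suppose first that a new group is created. Then $\Gamma$ meets at most one group. By (a), all active members of that group lie in $\Gamma$ and so agree with $v$. The three statements follow.

Suppose instead that $\Gamma$ meets an older group $G'$ and a younger group $G$, so that $v$ joins $G$. By (a), the active members of both groups lie in $\Gamma$. They therefore agree with $v$, and no other cluster meets either group. This preserves (a) and (b). For (c), take $z\in\Gamma\cap G'$. It agrees with $v$ and, by (b), with every earlier member $u$ of $G$. By (N4), $u$ touches $v$. This proves the claim.

By (c) and (N3), a group has at most $n$ members. Call $G_g$ *good* if it has a valid member. By (c) and (N2), all its valid members have the same language, which we denote by $L_g$. The valid nodes for a given language are finite in number and agree, so they eventually lie in one cluster. Hence (b) gives:

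$$\text{each language is }L_g\text{ for at most two good groups }G_g.\tag{1}$$

A group which has lost all its active members never receives another member. Since groups are finite, $G_g$ is good iff it has an active member at the end of every step $s\geq g$. Thus goodness is $\Pi_1$ relative to $K$, that is, $\Pi_2$.

*From groups to hypotheses.* Simulate the construction for $s$ machine steps, using the stage $s$ approximation of $K$ as the oracle. List the tuples which this simulation puts into $G_g$, in order of entry. Let $G_{g,s}$ be the longest initial part of the list in which any two tuples touch.

The finite set $G_{g,s}$ is computable from $g$ and $s$. Every true member $w$ of $G_g$ belongs to $G_{g,s}$ for almost all $s$. Indeed, the simulation is eventually correct up to the entry of $w$, and then (c) applies. Define
$$Z_{g,s}=\bigcup_{u\in G_{g,s}}\ \bigcap_{A\ni\operatorname{type}(u)}W^A_{u_A,s},
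\qquad H_{\langle g,t\rangle}=\bigcup_{s\geq t}Z_{g,s}.$$

Let $w$ be a valid member of $G_g$. If $w\in G_{g,s}$, then every $u\in G_{g,s}$ touches $w$ and so has $L_g$ as a component. For these $s$,
$$\bigcap_{A\ni\operatorname{type}(w)}W^A_{w_A,s}\ \subseteq\ Z_{g,s}\ \subseteq\ L_g.\tag{2}$$
It follows that $H_{\langle g,t\rangle}\supseteq L_g$ for every $t$, with equality for all large $t$. Let $t_g$ be the least $t$ for which equality holds, and put
$$P=\{\langle g,t_g\rangle:G_g\text{ is good}\}.$$

The set $P$ is $\Pi_2$, because $\langle g,t\rangle\in P$ iff

- $G_g$ is good,
- $H_{\langle g,t\rangle}\subseteq H_{\langle g,t'\rangle}$ for all $t'$, and
- $t=0$, or the finite set $Z_{g,t-1}$ is not contained in $H_{\langle g,t\rangle}$.

By (1), condition (i) of Lemma 7 holds with $r=2$. The class $\mathcal H$ consists of the languages of valid nodes. So $W_e\in\mathcal H$ iff, for some $a$, the $a$-name of $W_e$ is defined and all its components equal $W_e$. This is decidable in $K'$, which gives (ii). Let $\eta$ and $f$ be as in the lemma.

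*Learning.* Suppose $W_e\in\mathcal L_a$. Using $K$, compute the $a$-name $w$ of $W_e$, which is a valid node by (N1). Run the construction until $w$ enters a group $G_g$. Again using $K$, find a $t$ such that $w\in G_{g,s}$ for all $s\geq t$. By (2), $t_g$ is the least $t'\leq t$ such that $Z_{g,s}\subseteq W_e$ for all $s$ with $t'\leq s<t$. Finitely many further queries determine it.

Thus the $\eta$-grammar $f(\langle g,t_g\rangle)$ for $W_e$ is obtained from $e$ by a partial $K$-recursive function. Lemma 4 gives $\mathcal L_a\in\mathbf{TxtEx}_\eta$. $\square$

## 5 Lower Bounds on Redundancy

All lower bounds come from one diagonalization, which runs $n$ opposing learners on a common text. When two of them have the same conjecture, it can force one of the two to fail or to change its mind. This test is a variant of a familiar technique [4, 6]. Our task is to choose the tests so that prescribed subfamilies remain compatible.

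**Definition 10.** A *rule of size $n$* is an algorithm which, given $p=(p_1,\dots,p_n)\in\mathbb N^n$, either *tests* a pair $(b,c)$ with $b<c$ and $p_b=p_c$, or *selects* a set $F\subseteq[n]$. It *forces $r$ values* if $\{p_a:a\in F\}$ has at least $r$ elements whenever $F$ is selected at $p$.

Let $d\in[n]$, and let $Q(p)$ be a recursive predicate depending only on $p_1,\dots,p_d$. A set $A\subseteq[n]$ is *safe*, with *cut* $d$ and *condition* $Q$, if the following hold for all $p$.

- **(S1)** If $(b,c)$ is tested at $p$ and $b,c\in A$, then $Q(p)$ holds and $b\leq d<c$.
- **(S2)** If $F$ is selected at $p$ and $Q(p)$ holds, then all members of $F\cap A$ exceed $d$.

Every singleton is safe, with cut $n$ and with $Q$ always false.

**Example 11.** We need three rules.

(a) The *distinctness rule* tests the first pair of positions with equal entries. If there is none, it selects $[n]$. It forces $n$ values.

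(b) Call position $a$ a *repeat* if $p_a=p_{a'}$ for some $a'<a$. The *repeat rule* tests the first pair of repeats with equal entries. If there is none, it selects the positions which are not repeats. In that case no value occurs three times, so the rule forces $\lceil n/2\rceil$ values. Every pair $\{a,a'\}$ with $a<a'$ is safe, with cut $a$ and condition "$a$ is a repeat". This is because tested positions are repeats and selected positions are not.

(c) For $n\geq2$, the *path rule* tests $(1,n)$ if all entries are equal. Otherwise it selects $\{k,k+1\}$ for the least $k$ with $p_k\neq p_{k+1}$. It forces two values. For every $d$, the set $[n]\setminus\{d\}$ is safe, with cut $d$ and condition $p_1=\dots=p_d$. For (S1), if this set contains $1$ and $n$, then $1<d<n$. For (S2), the condition implies $k\geq d$.

A *column* is a set $\{\langle q,e,m\rangle:m\in\mathbb N\}$ with $q,e$ fixed.

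**Lemma 12.** *Let a recursive sequence of rules be given, rule $q$ having size $n_q$. There are classes $\mathcal L_{q,a}$, for $a\in[n_q]$, whose members are nonempty subsets of columns with first coordinate $q$, such that the following hold.*

(a) *If rule $q$ forces $r$ values, then in every numbering shared by $\mathcal L_{q,1},\dots,\mathcal L_{q,n_q}$ some language has at least $r$ grammars.*

(b) *Suppose that a safe set $A_q$, its cut $d_q$ and its condition can be computed from $q$. Then there are a Friedberg numbering $\eta$ and learners $M_{\rm left},M_{\rm right}$ such that, for all $q$ and all $a\in A_q$, the class $\mathcal L_{q,a}$ is learnt in $\eta$ by $M_{\rm left}$ if $a\leq d_q$, and by $M_{\rm right}$ if $a>d_q$.*

(c) *Each $\mathcal L_{q,a}$ is finitely learnable. Moreover, there are finite learners $M_X,M_Y$ such that, whenever rule $q$ is a path rule, $M_X$ learns $\mathcal L_{q,a}$ for $a<n_q$ and $M_Y$ learns $\mathcal L_{q,a}$ for $a>1$.*

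**Proof.** Fix $q$, and write $n=n_q$ and $\mathcal L_a=\mathcal L_{q,a}$. Let $e$ run through an effective list of the tuples $(\xi,N_1,\dots,N_n)$ consisting of a numbering and $n$ learners from our list. For one such $e$, put
$$x_m=\langle q,e,m\rangle,\qquad C_m=\{x_0,\dots,x_{m-1}\},\qquad C=\bigcup_m C_m.$$

The *run* for this column starts with $\sigma_1=x_0$. Round $m\geq1$ begins with a sequence $\sigma_m$ of content $C_m$ and computes $p^m=(N_1(\sigma_m),\dots,N_n(\sigma_m))$. If the rule selects a set at $p^m$, put $\sigma_{m+1}=\sigma_mx_m$. If it tests $(b,c)$, let $i=p_b^m=p_c^m$ and proceed as follows.

- *Phase 1.* Search for a $k$ with $N_c(\sigma_mx_m\#^k)\neq i$, and simultaneously wait for $x_m$ to enter $W_i^\xi$. If $k$ is found first, end the round with $\sigma_{m+1}=\sigma_mx_m\#^k$. If $x_m$ enters first, go to Phase 2.
- *Phase 2.* Search for a $k$ with $N_b(\sigma_m\#^k)\neq i$. If one is found, end the round with $\sigma_{m+1}=\sigma_m\#^kx_m$.

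The column contributes to the classes according to the outcome of the run.

- **(O1)** The run stays forever in Phase 1 of round $m$. Put $C_{m+1}$ into $\mathcal L_c$.
- **(O2)** It stays forever in Phase 2 of round $m$. Put $C_m$ into $\mathcal L_b$.
- **(O3)** All rounds end, and some $N_a$ diverges on the text $T=\bigcup_m\sigma_m$. Put $C$ into $\mathcal L_a$ for the least such $a$.
- **(O4)** All rounds end, and the learners converge on $T$ to a tuple $p$. Every completed test contains a mind change, so the rule selects a set $F$ at $p$. Put $C$ into $\mathcal L_a$ for all $a\in F$.

The classes have no other members.

(a) Suppose that $N_a$ learns $\mathcal L_a$ in $\xi$ for every $a$, and consider the corresponding column. In (O1), $N_c$ converges on the text $\sigma_mx_m\#^\infty$ to a grammar omitting $x_m$. In (O2), $N_b$ converges on $\sigma_m\#^\infty$ to a grammar containing $x_m$. In (O3), a learner diverges on a text for a language in its class. So (O4) holds, and all $p_a$ with $a\in F$ are $\xi$-grammars for $C$.

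(b) Fix a column, and let $A,d,Q$ be the safe set, cut and condition for its rule. Let $j_m$ be the total number of mind changes of $N_1,\dots,N_d$ along $\sigma_m$, and put $j_0=0$.

We enumerate sets $U,V_0,V_1,\dots$ during the run. In round $m$, the *set of* a position $a\in A$ is $V_{j_m}$ if $a>d$ and $Q(p^m)$ holds. Otherwise it is $U$.

1. At the start of round $m$, put $C_m$ into $V_{j_m}$ if $Q(p^m)$ holds. Put $C_m$ into $U$ if $Q(p^m)$ fails or $j_m>j_{m-1}$.
2. On entering Phase 1 with $c\in A$, put $C_{m+1}$ into the set of $c$.
3. On entering Phase 2 with $b\in A$, put $C_m$ into the set of $b$.

Everything enumerated before round $m$ lies in $C_m$.

Suppose first that the run stays in round $m$. Then all the sets are finite. In (O1) with $c\in A$, the set of $c$ is $C_{m+1}$. In (O2) with $b\in A$, the set of $b$ is $C_m$. Indeed, $x_m$ was enumerated only if $c\in A$ too, and then (S1) says that the sets of $b$ and $c$ are $U$ and $V_{j_m}$ respectively.

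Now suppose that all rounds end. If $j_m$ is bounded, then the truth value of $Q(p^m)$ is eventually constant. So there are three cases.

- If $j_m$ is unbounded, then $U=C$ and all $V_j$ are finite.
- If $j_m$ is bounded and $Q(p^m)$ is eventually false, then again $U=C$ and all $V_j$ are finite.
- If $j_m$ converges to $j$ and $Q(p^m)$ is eventually true, then $V_j=C$ and the other $V_{j'}$ are finite. The set $U$ is also finite. In a late round it could receive elements only through instruction 2 with $b<c\leq d$, or through instruction 3 with $b\leq d$. Completing such a round would give $j_{m+1}>j_m$.

Thus exactly one of the sets is infinite, and it equals $C$.

Let $a\in A$ and $C\in\mathcal L_a$. If $a\leq d$, then (O3) leads to the first case, and (O4) leads to the second by (S2). So $U=C$. If $a>d$, then $N_1,\dots,N_d$ converge on $T$ in both (O3) and (O4). The second or third case applies, so the set of $a$ is eventually fixed and equals $C$.

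We have shown that if $a\in A$ and $\mathcal L_a$ has a language in this column, then the set of $a$ is eventually fixed and equals that language.

Let $H_0,H_1,\dots$ list the sets $U,V_0,V_1,\dots$ of all columns. No infinite set is listed twice. An infinite $W_k$ is listed iff it is a column whose run completes all rounds, and this is decidable in $K'$. Lemma 7, with $P=\mathbb N$ and $r=1$, gives $\eta$ and $f$.

Both learners read off the column from the first number in the text. The learner $M_{\rm left}$ chooses the $H$-index of $U$. The learner $M_{\rm right}$ simulates the run for as many steps as the length of its input. If $m$ is the latest round reached, it chooses the index of $V_{j_m}$ when $Q(p^m)$ holds, and that of $U$ otherwise. Each learner outputs the current approximation to $f$ at the chosen index. This proves (b).

(c) Carry out the enumeration in (b) with $A=\{a\}$, $d=n$ and $Q$ false. The set of $a$ is always $U$, so a finite learner can output a $\varphi$-grammar for $U$ once it knows the column.

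For a path rule, let $X=\bigcup C_m$ and $Y=\bigcup C_{m+1}$, both unions being over the rounds which are begun. Outcome (O1) puts $Y$ into $\mathcal L_n$, and outcome (O2) puts $X$ into $\mathcal L_1$. In the other outcomes $X=Y=C$. So $M_X$ and $M_Y$ can output grammars for the sets $X$ and $Y$ of the observed column. $\square$

**Theorem 13.** *Let $1\leq h<n$. The largest redundancy of a family of $n$ classes, every $h$ of which are compatible, is $n$ if $h=1$, is $\lceil n/2\rceil$ if $h=2$, and is $2$ if $h\geq3$. In each case it is attained by finitely learnable classes.*

**Proof.** For $h\leq2$, divide the family into $\lceil n/h\rceil$ compatible parts and interleave their Friedberg numberings. For $h\geq3$, the upper bound is Theorem 9.

For the lower bounds, apply Lemma 12 to a constant sequence of distinctness, repeat or path rules respectively, and take the classes $\mathcal L_{0,1},\dots,\mathcal L_{0,n}$. By Example 11 and part (b), every $h$ of them are compatible. Part (a) gives the redundancy and part (c) gives finite learnability. $\square$

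Although the bound in Theorem 9 does not depend on $n$, it does not extend to infinite families.

**Proposition 14.** *There is a countable family of infinite redundancy whose finite subfamilies are all compatible.*

**Proof.** Apply Lemma 12 to a sequence of distinctness rules in which every size occurs infinitely often. There are countably many pairs $(r,\xi)$ with $\xi$ an $r$-bounded numbering. For each pair choose its own $q$ with $n_q=r+1$, and a class $\mathcal L_{q,a}\notin\mathbf{TxtEx}_\xi$. The chosen classes share no bounded numbering. Any finite union of them is learnable, because the first datum reveals $q$. By Theorem 6(a), the finite subfamilies are compatible. $\square$

## 6 Patterns of Compatibility

We now give one family which contains every possible pattern.

**Theorem 15.** *There are finitely learnable classes $\mathcal L_B$, one for each nonempty $B\subseteq\mathbb N$, such that for every nonempty collection $\mathcal B$ of such sets,*
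$$(\mathcal L_B)_{B\in\mathcal B}\text{ is compatible}\iff\bigcap\mathcal B\neq\emptyset.$$

The sets $B$ need not be recursive, whereas a learner can contain only finitely much information about $B$. Arranging the positions of the path rule lexicographically makes this enough.

**Proof.** Let $B{\restriction}s$ be the string of the first $s$ bits of the characteristic sequence of $B$. A *block of level $s\geq1$* is a set $\mathcal T$ of at least two binary strings of length $s$ such that no $j<s$ satisfies $\tau(j)=1$ for all $\tau\in\mathcal T$.

List the blocks effectively. Give each block the path rule whose positions are its strings in lexicographic order. Lemma 12 supplies classes $\mathcal L_{\mathcal T,\tau}$ for $\tau\in\mathcal T$. Any element of a language in such a class reveals $\mathcal T$.

Let $\xi_1,\xi_2,\dots$ be a list, not necessarily effective, of all Friedberg numberings. For each $s\geq1$ we choose classes $\mathcal D_\tau$ for the strings $\tau$ of length $s$.

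Let $\mathcal D_{0^s}$ be one of the two classes of the block $\{0^s,1^s\}$ which is not learnable in $\xi_s$. Such a class exists by Lemma 12(a).

For the other strings, start with the set $\mathcal T$ of all nonzero strings of length $s$. As long as $\mathcal T$ is a block, choose $\tau\in\mathcal T$ with $\mathcal L_{\mathcal T,\tau}\notin\mathbf{TxtEx}_{\xi_s}$, put $\mathcal D_\tau=\mathcal L_{\mathcal T,\tau}$, and remove $\tau$ from $\mathcal T$. When this process stops, there is a $j_s<s$ such that all remaining strings have a 1 at $j_s$. Put $\mathcal D_\tau=\emptyset$ for the remaining strings.

Each block has been used at most once. Define
$$\mathcal L_B=\bigcup_{s\geq1}\mathcal D_{B{\restriction}s}.$$

If $\mathcal L_B\in\mathbf{TxtEx}_{\xi_s}$, then $B{\restriction}s$ is one of the remaining strings at level $s$, and so $j_s\in B$. Hence a subfamily which shares $\xi_s$ has $j_s\in\bigcap\mathcal B$.

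For the converse, fix $j$. We find one Friedberg numbering serving all $\mathcal L_B$ with $j\in B$. Choose safe sets as follows.

- In a block $\mathcal T$ of level $s>j$, let $\delta_{\mathcal T}$ be the first string with a 0 at $j$. Take all other positions, with the cut at $\delta_{\mathcal T}$, as in Example 11(c).
- In a block of level $s\leq j$, take the single position whose class was used, or any single position if the block was not used. Put the cut at the last position and let the condition be false.

There are only finitely many blocks of the second kind, so this choice is recursive. Let $\eta$, $M_{\rm left}$ and $M_{\rm right}$ be given by Lemma 12(b).

Let $j\in B$. A learner for $\mathcal L_B$ first reads off the block $\mathcal T$ and its level $s$. If $s\leq j$, it runs $M_{\rm left}$. If $s>j$, then $B{\restriction}s$ is nonzero, so the input language belongs to $\mathcal L_{\mathcal T,B{\restriction}s}$. The strings $B{\restriction}s$ and $\delta_{\mathcal T}$ differ at $j$. Their lexicographic order can therefore be computed from $\mathcal T$ and the fixed string $B{\restriction}(j+1)$. The learner runs $M_{\rm left}$ if $B{\restriction}s$ comes first and $M_{\rm right}$ otherwise. Thus $\mathcal L_B\in\mathbf{TxtEx}_\eta$.

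Finite learnability follows in the same way from Lemma 12(c), using any $j\in B$. On the finitely many blocks of level at most $j$, use a finite learner for the relevant class. On higher levels, use $M_X$ if $B{\restriction}s$ precedes $\delta_{\mathcal T}$, since it is then not the last position. Otherwise it is not the first position, and we use $M_Y$. $\square$

**Corollary 16.** *Let $J$ be any set and let $\Delta$ be a collection of subsets of $J$. The following are equivalent.*

(a) *There are learnable classes $(\mathcal L_a)_{a\in J}$ such that $(\mathcal L_a)_{a\in A}$ is compatible exactly when $A\in\Delta$.*

(b) *There are sets $A_0,A_1,\dots$ with union $J$ such that $\Delta=\{A:(\exists j)\,A\subseteq A_j\}$.*

*The classes in* (a) *can then be chosen finitely learnable.*

**Proof.** Given (a), list the Friedberg numberings and let $A_j$ consist of those $a$ for which $\mathcal L_a$ is learnable in the $j$-th one. These sets cover $J$ by Theorem 6(a). Given (b), assign to $a$ the class $\mathcal L_B$ of Theorem 15 with $B=\{j:a\in A_j\}$. $\square$

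**Remark 17.** Every finite simplicial complex satisfies (b). For example, there are $n$ classes whose compatible subfamilies are exactly those with at most three members. It takes $\lceil n/3\rceil$ Friedberg numberings to serve all of them, yet by Theorem 9 one 2-bounded numbering does. So Theorem 9 cannot be proved by splitting the family into two compatible parts.

Taking $A_j=\{0,\dots,j\}$ gives a sequence of classes in which every finite subfamily is compatible and no infinite subfamily is.

## 7 Recursively Enumerable Classes and Confident Learning

Under either of two natural restrictions, pairs suffice and no second grammar is needed. A nonempty class is *r.e.* if it equals $\{W_{h(i)}:i\in\mathbb N\}$ for some recursive $h$.

**Proposition 18.** *Let $n\geq2$. If the r.e. classes $\mathcal L_1,\dots,\mathcal L_n$ are pairwise compatible, then they are compatible.*

**Proof.** Let $\mathcal L_a=\{W_{h_a(i)}:i\in\mathbb N\}$, and let $H_0,H_1,\dots$ interleave these lists. Equality between entries is decidable in $K$. For entries from $\mathcal L_a$ and $\mathcal L_b$, where possibly $a=b$, one compares the values $M[\cdot]$ of learners for the two classes in a common Friedberg numbering. Hence the set $P$ of first occurrences is $K$-recursive.

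Let $M_a$ learn $\mathcal L_a$ in $\varphi$. Then $W_e\in\mathcal L_a$ iff $M_a[W_e]$ is defined, is a grammar for $W_e$, and equals $M_a[W_{h_a(i)}]$ for some $i$. This is decidable in $K'$, so Lemma 7 applies with $r=1$. Given $W_e\in\mathcal L_a$, the oracle $K$ finds such an $i$, then the first occurrence $k$ of $W_{h_a(i)}$, and then $f(k)$. Lemma 4 completes the proof. $\square$

The last result combines Theorem 6 with a voting argument of the kind used for unions [1–3].

**Proposition 19.** *Let $n\geq2$. If every two of $\mathcal L_1,\dots,\mathcal L_n$ are confidently learnable in a common Friedberg numbering, then all of them are.*

**Proof.** By Theorem 6(c), for all $a,b\in[n]$ there is a confident learner $M_{ab}=M_{ba}$ for $\mathcal L_a\cup\mathcal L_b$ in $\varphi$. On input $\sigma$, output a grammar for
$$\bigcup_{a\in[n]}\ \bigcap_{b\in[n]}W_{M_{ab}(\sigma)},$$
computed from the conjectures $M_{ab}(\sigma)$ alone. This learner is confident.

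Consider its final conjecture on a text for $L\in\mathcal L_c$. The term with $a=c$ equals $L$. Every other term is contained in $L$, because of its factor with $b=c$. So the union of the $n$ classes is confidently learnable, and Theorem 6(b) applies. $\square$
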